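# Minimal Separators and Minimal Adjustment Sets in Causal Graphs: New Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal adjustment sets of a causal graph can be listed with polynomial delay. Up to a polynomial factor, the total time for this task is therefore the number of such sets. We prove new lower bounds on this number. For all sufficiently large $n$, some undirected graph on $n$ nodes, and hence some ancestral graph, has at least $1.472^n$ minimal separators between two fixed nodes. This improves the bound $1.4457^n$ of Gaspers and Mackenzie. The same bound holds for minimal adjustment sets in directed acyclic graphs (DAGs) and maximal ancestral graphs (MAGs) when $n$ counts only the covariates that are neither required nor excluded. When $n$ counts all nodes, we obtain $1.453^n$ minimal adjustment sets in a fully observed DAG with one exposure, one outcome and at most two parents per node. The method also raises the lower bound on the maximum number of potential maximal cliques from $1.4457^n$ to $1.555^n$. The proofs are probabilistic and use no complexity assumptions.

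## 1 Introduction

A causal effect can often be identified by adjusting for any one of several sets of covariates. These sets may differ in cost, in measurement quality and in the precision of the resulting estimate. An analyst who cannot express such preferences as a cost function will want to see all sets without superfluous members.

Van der Zander, Liśkiewicz and Textor [1] provide algorithms for this purpose. They reduce adjustment in DAGs and MAGs to $m$-separation in ancestral graphs (AGs). Using Takata's algorithm [2], they then solve the enumeration tasks ListMinSep and ListMinAdj with delay $O(n^3)$. They also point out that the output can be exponentially long. For instance, disjoint paths $X\leftarrow A_i\leftarrow B_i\to C_i\to Y$ offer three choices per path, and so give $\Omega(3^{n/3})$ minimal adjustment sets. No improvement of the delay can bring the total time below the length of the output. We ask how long that output can be.

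For undirected graphs this is a known open problem. Fomin, Kratsch, Todinca and Villanger [3] gave the example of parallel paths, with base $3^{1/3}\approx1.4422$. Fomin and Villanger [4] proved the upper bound $O(n\varphi^n)$, where $\varphi\approx1.618$ is the golden ratio. Gaspers and Mackenzie [5] showed that parallel paths are not optimal, raising the base to $1.4457$. (An early preprint of [5] states $1.4521$. All our bases exceed this value too.) Bradač [6] discusses the same constant in connection with a question of Erdős and Nešetřil, and records $1.4457$ and $\varphi$ as the known bounds.

We use a different kind of example: sparse random graphs in which both sides of the separator are spread over the whole graph. The difficulty is that both sides must be connected, which is not a local condition. We replace it by a local certificate that is almost unique, and count certificates in random lifts.

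Causal graphs pose a second difficulty. Separation in a DAG is separation in a moral graph, and a moral graph without triangles is a forest. Thus the graphs that give our best bound are far from moral. For DAGs we use random systems of triangles that can be made acyclic at small cost. Table 1 shows the results.

| Objects counted | Earlier lower bound | This paper | Published upper bound |
|---|---|---|---|
| Minimal separators in undirected graphs or AGs with $n$ nodes | $1.4457^n$ [5] | $1.472^n$ (Theorem 1) | $O(n\varphi^n)$ [4, 5] |
| $\mathbf I$-minimal adjustment sets in DAGs or MAGs with $r$ optional covariates | $1.4457^r$ (from [5], by Theorem 2) | $1.472^r$ (Theorem 2) | $O(r\varphi^r)$ (from [1, 4]) |
| Minimal adjustment sets in DAGs or MAGs with $n$ nodes | $\Omega(3^{n/3})$ (parallel paths) | $1.453^n$ (Theorem 3) | $O(n\varphi^n)$ (from [1, 4]) |
| Potential maximal cliques in graphs with $n$ nodes | $1.4457^n$ [5] | $1.555^n$ (Theorem 4) | $O(1.7347^n)$ [7] |

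*Table 1: Worst-case counts for sufficiently large $n$ and $r$.*

Several of our tools are established. Random lifts were studied by Amit and Linial [8]. The entropy expression in Lemma 3 is the Bethe entropy, whose interpretation as a count in graph covers is due to Vontobel [9]. Counting connected graphs through their 2-core and its pendant trees is classical; see Pittel and Wormald [10].

Section 2 fixes notation, and Section 3 develops the counting method. Section 4 applies it to separators and Section 5 to adjustment sets. Section 6 treats potential maximal cliques.

## 2 Preliminaries

Sets of nodes are bold and graphs are calligraphic. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.

### 2.1 Separators

**Terminals and cuts.** Let $\mathcal H$ be an undirected graph with $k\ge2$ pairwise non-adjacent *terminals*. Its other nodes are *inner*. A set $\mathbf Z$ of inner nodes is a *$k$-cut* if

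- the terminals lie in $k$ different components of $\mathcal H-\mathbf Z$, and
- every node of $\mathbf Z$ has neighbors in at least two of these $k$ components.

The 2-cuts are exactly the inclusion-minimal separators of the two terminals. We write $\operatorname{sep}(r)$ for the largest number of 2-cuts in a graph with $r$ inner nodes. This function is non-decreasing, and $\operatorname{sep}(r)=O(r\varphi^r)$ [4, 5].

**Moral graphs.** The moral graph $\mathcal G^a$ of a DAG $\mathcal G$ is obtained by joining all pairs of nodes with a common child and dropping directions. For an AG, $\mathcal G^a$ denotes the augmented graph, which joins all collider connected pairs. Every undirected graph is an AG, in which $m$-separation is ordinary separation.

### 2.2 Adjustment and minimality

We follow the terminology of [1]. An instance consists of a graph, disjoint sets $\mathbf X,\mathbf Y$, and sets $\mathbf I\subseteq\mathbf R$ disjoint from $\mathbf X\cup\mathbf Y$. Solutions must satisfy $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$. We call the nodes in $\mathbf R\setminus\mathbf I$ *optional*.

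A separator or adjustment set $\mathbf Z\supseteq\mathbf I$ is *$\mathbf I$-minimal* if no proper subset containing $\mathbf I$ is one. It is *minimal* (strongly-minimal in [1]) if no proper subset at all is one. For adjustment, MAGs are understood to have no selection variables. We use two published facts.

**(F1)** In an AG $\mathcal G$, a set $\mathbf Z$ $m$-separates $\mathbf X$ and $\mathbf Y$ if and only if it separates them in $(\mathcal G_{\mathit{Ant}(\mathbf X\cup\mathbf Y\cup\mathbf Z)})^a$ [11]. Here $\mathit{Ant}$ denotes the anterior set, which in a DAG is the set of ancestors. Every $\mathbf I$-minimal $m$-separator lies in $\mathit{Ant}(\mathbf X\cup\mathbf Y\cup\mathbf I)$ [1, Section 3.2].

**(F2)** Let $\mathit{Dpcp}(\mathbf X,\mathbf Y)$ be the set of descendants of the nodes outside $\mathbf X$ that lie on proper causal paths from $\mathbf X$ to $\mathbf Y$. The *proper back-door graph* omits the first edge of each such path. In a DAG, $\mathbf Z$ is an adjustment set if and only if it avoids $\mathit{Dpcp}(\mathbf X,\mathbf Y)$ and $m$-separates $\mathbf X$ and $\mathbf Y$ in this graph. The same holds in a MAG if all omitted edges are visible. Otherwise the MAG has no adjustment set [1, Sections 5 and 9]. An edge $X\to D$ is visible whenever $X$ has a parent that is not adjacent to $D$.

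## 3 Counting cuts in random lifts

Throughout this section, $d\ge3$, $q\ge2$ and $k\ge2$ are fixed integers.

### 3.1 From colorings to cuts

**Definition 1 (Frame).** A *$(d,q)$-frame* is a finite simple bipartite graph whose two classes consist of *points*, of degree $d$, and *blocks*, of degree $q$. Its *shadow* is the graph on the points in which two points are adjacent if they share a block. An *extension* of the shadow adds $k$ terminals and some edges between terminals and points.

**Definition 2 (Coloring).** A *coloring* of a frame gives each point and each block a value in $\{0,1,\dots,k\}$. The nonzero values are called colors. We require:

- (a) All blocks adjacent to a point of color $i$ have color $i$.
- (b) Every block of color $i$ is adjacent to a point of color $i$.
- (c) The number of different colors on the blocks adjacent to a point of value $0$ is not one.

A *cluster* is a component of the subgraph induced by the nodes with nonzero value.

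By (a), each cluster has a single color. By (b), each cluster contains a point. Together, (a) and (b) show that a coloring is determined by its values on the points.

**Lemma 1.** *Let $0<\varepsilon<1$. Suppose that a frame with $n$ points has $K\ge1$ colorings with at most $\varepsilon n$ clusters each. Then some extension of its shadow, with at most $\varepsilon n$ terminal edges, has at least $K(ek/\varepsilon)^{-\varepsilon n}$ $k$-cuts.*

*Proof.* For each coloring, choose one point in every cluster and record the set of the resulting pairs (point, color). The number of possible records is at most
$$\sum_{j\le\varepsilon n}\binom{kn}{j}\le(ek/\varepsilon)^{\varepsilon n}.$$
Fix a most frequent record. Let $\mathcal H$ be the extension that joins terminal $T_i$ to the points recorded with color $i$.

Take a coloring with this record. Let $\mathbf Z$ consist of the points of value $0$ that are adjacent to blocks of at least two colors. We claim that the component of $T_i$ in $\mathcal H-\mathbf Z$ consists of $T_i$ and the points of color $i$.

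This set is connected, because the points of each cluster are connected in the shadow and one of them is joined to the terminal. Conversely, a point that shares a block with a point of color $i$ has value $i$ or $0$ by (a). In the latter case it lies in $\mathbf Z$ by (c). This proves the claim.

By (b), every node of $\mathbf Z$ has neighbors of at least two colors, so $\mathbf Z$ is a $k$-cut. By the claim, $\mathcal H$ and $\mathbf Z$ determine the coloring. Hence different colorings with the fixed record give different cuts. ∎

### 3.2 A local certificate for large clusters

In a frame with few short cycles, almost all clusters that contain a cycle are large. We now certify locally that every cluster contains a cycle. Edges of the frame receive labels from
$$\{0\}\ \cup\ \bigl(\{1,\dots,k\}\times\{\mathrm{core},\mathrm{up},\mathrm{down},\mathrm{rim}\}\bigr).$$
Fix an order of the edges at each node, so that their labels form a tuple.

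**Definition 3 (Patterns and markings).** A *point pattern* is a $d$-tuple of one of two kinds.

- *Colored.* For some color $i$ and some nonempty set $J$ of positions, the entries in $J$ are $(i,\mathrm{up})$ if $|J|=1$ and $(i,\mathrm{core})$ if $|J|\ge2$. All other entries are $(i,\mathrm{down})$.
- *Neutral.* Each entry is $0$ or a rim label, and the number of different colors that occur is not one.

A *block pattern* is a $q$-tuple of one of two kinds.

- *Colored.* For some color $i$ and some nonempty set $J$ of positions, the entries in $J$ are $(i,\mathrm{down})$ if $|J|=1$ and $(i,\mathrm{core})$ if $|J|\ge2$. Each other entry is $(i,\mathrm{up})$ or $(i,\mathrm{rim})$.
- *Neutral.* All entries are $0$.

A *marking* is an edge labeling that shows a point pattern at every point and a block pattern at every block.

Given a marking, assign to each node the color of its pattern, or $0$ if the pattern is neutral. The value of a block is then the color of each of its edges, which gives (a) and (c). A colored block has a down or core edge, and the point at the other end has the same color. This gives (b). So every marking induces a coloring.

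**Lemma 2.** *In a coloring induced by a marking, every cluster contains a cycle. A coloring with $h$ clusters is induced by at most $3^h$ markings.*

*Proof.* The edges inside clusters are exactly the core, up and down edges. The coloring determines the labels of all other edges. Direct up edges from the point to the block, direct down edges from the block to the point, and leave core edges undirected. Every node of a cluster then has the following property:

> $(*)$ It has either exactly one outgoing edge and no undirected edge, or no outgoing edge and at least two undirected edges.

Charge each directed edge to its tail, and half of each undirected edge to either end. Every node receives a charge of at least one. So the cluster has at least as many edges as nodes and contains a cycle.

It remains to show that a cluster has at most three partial orientations satisfying $(*)$. The edge at a node of degree one must be outgoing. Deleting that node preserves $(*)$, since its neighbor only loses an incoming edge. By repeating this step, we may assume that the cluster has minimum degree at least two.

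Let $\mathbf T$ be the set of nodes with an outgoing edge. If $\mathbf T$ is empty, all edges are undirected. Otherwise there are exactly $|\mathbf T|$ directed edges, and each node of $\mathbf T$ has an incoming edge. Hence each node of $\mathbf T$ has exactly one incoming edge, and all directed edges end in $\mathbf T$. No undirected edge meets $\mathbf T$. By connectedness, the graph is a single directed cycle, which can be oriented in two ways. ∎

### 3.3 The first moment

An *$N$-lift* of a frame $\mathcal B$ replaces each node by a *fiber* of $N$ copies, and each edge by a perfect matching between the two fibers. It is again a $(d,q)$-frame, and it inherits the edge orders of $\mathcal B$.

Let $\mu$ and $\nu$ be distributions with rational probabilities on point patterns and block patterns, respectively. We call them *compatible* if all $d+q$ one-coordinate marginals equal the same distribution $\rho$. In that case put
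$$\Phi=\operatorname{Ent}(\mu)+\frac dq\operatorname{Ent}(\nu)-d\operatorname{Ent}(\rho).\tag{1}$$

**Lemma 3.** *Fix a $(d,q)$-frame $\mathcal B$, compatible distributions $\mu,\nu$ with common denominator $N_0$, and $\varepsilon>0$. For every sufficiently large multiple $N$ of $N_0$, some $N$-lift of $\mathcal B$ has at least $\exp(\Phi n-O(\log n))$ markings whose colorings have at most $\varepsilon n$ clusters. Here $n$ is the number of points of the lift.*

*Proof.* Let $\mathcal B$ have $n_0$ points and $b$ nodes in total, so that $n=n_0N$. Choose the $dn_0$ matchings independently and uniformly.

An *assignment* gives a pattern to every node of the lift, with frequencies exactly $\mu$ in every point fiber and exactly $\nu$ in every block fiber. This notion does not depend on the matchings. By Stirling's formula, the number of assignments is
$$\exp\Bigl(n\operatorname{Ent}(\mu)+\frac{dn}{q}\operatorname{Ent}(\nu)+O(\log n)\Bigr).$$

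Fix an assignment. It defines a marking exactly when the two ends of every edge prescribe the same label. For an edge of $\mathcal B$ and a label $\sigma$, exactly $N\rho(\sigma)$ nodes in each of the two fibers prescribe $\sigma$. So the probability of obtaining a marking is
$$\left(\frac{\prod_\sigma(N\rho(\sigma))!}{N!}\right)^{dn_0}=\exp\bigl(-dn\operatorname{Ent}(\rho)+O(\log n)\bigr).$$

Condition on this event. The lift now consists of independent uniform bijections between sets of size at least $\delta N$, where $\delta$ is the least positive value of $\rho$. Fix an integer $\ell\ge2b/\varepsilon$, and let $\delta N\ge2\ell$. Any $j\le\ell$ specified distinct edges are all present with probability at most $(\delta N-\ell)^{-j}$. There are at most $(bN)^j$ possible cycles of length $j$. Hence the expected number of cycles of length at most $\ell$ is at most the constant
$$\kappa=\sum_{j\le\ell}(2b/\delta)^j.$$

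With conditional probability at least $1/2$, there are at most $2\kappa$ such cycles. Clusters are disjoint, and each contains a cycle by Lemma 2. For large $N$, their number is then at most $2\kappa+bN/\ell\le\varepsilon n$.

In a given lift, different assignments define different markings. Summing over all assignments, the expected number of markings with at most $\varepsilon n$ clusters is at least $\exp(\Phi n-O(\log n))$. Some lift attains at least the expectation. ∎

**Proposition 1.** *Let $\mathcal B,\mu,\nu,N_0$ be as in Lemma 3, and let $0<\gamma<\Phi$ and $\varepsilon>0$. For every sufficiently large multiple $N$ of $N_0$, the shadow of some $N$-lift of $\mathcal B$ has an extension with at most $\varepsilon n$ terminal edges and at least $e^{\gamma n}$ $k$-cuts, where $n$ is the number of points.*

*Proof.* Decrease $\varepsilon$ until $\varepsilon<1$ and $\varepsilon\log(3ek/\varepsilon)<\Phi-\gamma$. Take the lift given by Lemma 3. Passing from markings to colorings loses a factor of at most $3^{\varepsilon n}$ by Lemma 2. Passing from colorings to cuts loses a factor of at most $(ek/\varepsilon)^{\varepsilon n}$ by Lemma 1. ∎

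### 3.4 Choosing the distributions

We give a family of exactly compatible distributions with two free parameters. For positive rationals $a$ and $w$, define
$$
\begin{aligned}
c&=(1+a)^{q-1}-1,&
\lambda&=\frac{(1+c)^{d-1}-1}{a},\qquad \theta=\frac1\lambda,\\
U&=(kc+w)^{d-1}-(c+w)^{d-1},\qquad&
W&=(kc+w)^{d-1}-k(c+w)^{d-1}+kw^{d-1},\\
g&=\frac{\lambda-1}{U},&
z&=\theta gwW,\\
M&=k\bigl((1+a)^q-1\bigr)+z,&
\pi&=\frac{kc(1-\theta)+z}{M}.
\end{aligned}
$$

To interpret $U$ and $W$, give each rim label weight $c$ and the label $0$ weight $w$. Consider the $(d-1)$-tuples of such labels, weighted by the product of their entries. Then $U$ is the total weight of the tuples that contain a color other than a given one. Likewise, $W$ is the total weight of the tuples whose number of colors is not one. Both are positive. Moreover $\lambda\ge2$, because $d\ge3$ and $c\ge a$.

**Lemma 4.** *For all positive rationals $a,w$, there are compatible distributions with*
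$$
\Phi=\underbrace{\log\lambda-\Bigl(d-1-\frac dq\Bigr)\log M}_{\Phi_1}\ \ \underbrace{-\ \pi\log g}_{\Phi_2}\ \ +\ \underbrace{\frac{dz}{M}\log\frac{z^{1-1/q}}{w}}_{\Phi_3}.\tag{2}
$$

*Proof.* Give the patterns the following rational weights.

- A colored point pattern has weight $\theta c^{|J|}$.
- A neutral point pattern with $j$ zeros has weight $\theta g\,c^{d-j}w^j$.
- A colored block pattern with $u$ up entries and $v$ rim entries has weight $a^{|J|}\theta^u(1-\theta)^v$.
- The neutral block pattern has weight $z$.

Fix a position and a label $\sigma$. The total weight of the patterns showing $\sigma$ in that position is the same for points and for blocks:

| $\sigma$ | Point patterns | Block patterns | Common value $m(\sigma)$ | $x(\sigma)$ | $y(\sigma)$ |
|---|---|---|---|---|---|
| $(i,\mathrm{core})$ | $\theta c((1+c)^{d-1}-1)$ | $a((1+a)^{q-1}-1)$ | $ca$ | $c$ | $a$ |
| $(i,\mathrm{down})$ | $\theta((1+c)^{d-1}-1)$ | $a$ | $a$ | $1$ | $a$ |
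| $(i,\mathrm{up})$ | $\theta c$ | $\theta((1+a)^{q-1}-1)$ | $c\theta$ | $c$ | $\theta$ |
| $(i,\mathrm{rim})$ | $\theta gcU$ | $(1-\theta)((1+a)^{q-1}-1)$ | $c(1-\theta)$ | $c$ | $1-\theta$ |
| $0$ | $\theta gwW$ | $z$ | $z$ | $w$ | $z^{1/q}$ |

The values $m(\sigma)$ sum to $k(ca+a+c)+z=M$. Dividing all weights by $M$ therefore gives compatible distributions with $\rho=m/M$. A point pattern is neutral exactly when its first entry is $0$ or a rim label, which has probability $\pi$.

The last two columns define functions $x$ and $y$. The weight of a point pattern is $\theta$ times the product of $x$ over its entries, with an additional factor $g$ if it is neutral. The weight of a block pattern is the product of $y$ over its entries. Taking expectations under $\rho$, we obtain
$$
\begin{aligned}
\operatorname{Ent}(\mu)&=\log M+\log\lambda-\pi\log g-d\,\mathbb E\log x,\\
\operatorname{Ent}(\nu)&=\log M-q\,\mathbb E\log y,\\
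\operatorname{Ent}(\rho)&=\log M-\mathbb E\log m.
\end{aligned}
$$
Substitution into (1) gives $\Phi=\Phi_1+\Phi_2+d\,\mathbb E\log(m/(xy))$. Since $m=xy$ on all nonzero labels, only the label $0$ contributes to the last term. Its contribution is $\Phi_3$. ∎

Table 2 evaluates (2) for the three cases that we need. These evaluations are the only numerical steps in the paper.

| | Case A | Case B | Case C |
|---|---|---|---|
| $(d,q,k)$ | $(5,2,2)$ | $(3,3,2)$ | $(3,3,3)$ |
| $(a,w)$ | $(11/20,\ 27/40)$ | $(3/5,\ 3/10)$ | $(1/3,\ 3/10)$ |
| $c$ | 0.55 | 1.56 | 7/9 |
| $\lambda$ | 8.676375 | 9.256 | 175/27 |
| $U$ | 7.674563 | 8.2368 | 5.772840 |
| $W$ | 5.837875 | 4.9572 | 3.719630 |
| $g$ | 1.000236 | 1.002331 | 0.949530 |
| $z$ | 0.454279 | 0.161044 | 0.163476 |
| $M$ | 3.259279 | 6.353044 | 4.274588 |
| $\pi$ | 0.437980 | 0.463394 | 0.499887 |
| $\Phi_1$ | 0.38834 | 0.37634 | 0.41626 |
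| $\Phi_2$ | −0.00010 | −0.00108 | 0.02589 |
| $\Phi_3$ | −0.00103 | −0.00102 | −0.00039 |
| $\Phi$ | **0.38721** | **0.37424** | **0.44176** |
| Chosen $\gamma<\Phi$ | 0.3870 | 0.3740 | 0.4416 |
| Target | $\log1.472<0.3867$ | $\log1.453<0.3737$ | $\log1.555<0.4415$ |

*Table 2: Values of (2). The parameters $a$ and $w$ are exact. Derived values are rounded to the digits shown.*

## 4 Minimal separators in ancestral graphs

**Theorem 1.** *For every sufficiently large $n$, there is an undirected graph on $n$ nodes with two terminals that have at least $1.472^n$ minimal separators. Its inner nodes induce a graph of maximum degree at most five. In particular, $\operatorname{sep}(r)\ge1.472^r$ for all sufficiently large $r$.*

*Proof.* Let $\mathcal B$ be the $(5,2)$-frame whose points and blocks are the nodes and edges of $K_6$. The shadow of any lift of $\mathcal B$ has maximum degree at most five.

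Apply Proposition 1 in Case A. For every sufficiently large multiple $n'$ of $6N_0$, it gives a graph with $n'$ inner nodes and at least $e^{0.387n'}$ minimal separators between its terminals. Take the largest such $n'\le n-2$ and pad with isolated nodes. Since $n-n'$ is bounded and $\log1.472<0.387$, the claim follows. ∎

**Corollary 1.** *Every algorithm for ListMinSep needs total time $\Omega(1.472^n)$ in the worst case on ancestral graphs with $n$ nodes. This holds even for singletons $\mathbf X,\mathbf Y$ when all other nodes are optional.*

## 5 Minimal adjustment sets in DAGs and MAGs

### 5.1 Realizing separators as adjustment sets

An undirected edge can be simulated in a DAG by a collider that every adjustment set must contain. The next lemma uses such colliders only for the edges that moralization does not already supply.

**Lemma 5.** *Let $\mathcal H$ have terminals $S,T$ and a set $\mathbf V$ of inner nodes. Let $\mathcal D$ be a DAG on $\mathbf V$ with at most two parents per node, and let $\mathbf F$ be a set of undirected edges on $\mathbf V$. Suppose that*

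1. *the edges of $\mathcal H$ inside $\mathbf V$ are those of $\mathcal D^a$ together with $\mathbf F$, and*
2. *every childless node of $\mathcal D$ is incident with $\mathbf F$ or adjacent in $\mathcal H$ to a terminal.*

*Then there is a DAG $\mathcal G$ with $|\mathbf V|+3|\mathbf F|+\deg S+\deg T+4$ nodes and at most two parents per node, containing $\mathbf V$, new nodes $X,Y$ and a set $\mathbf C$ of new nodes, with the following property. For every 2-cut $\mathbf Z$ of $\mathcal H$, the set $\mathbf Z\cup\mathbf C$ is a minimal adjustment set relative to $(X,Y)$. This holds whether $\mathcal G$ is read as a DAG or as a MAG.*

*Proof.* Start with $\mathcal D$. For each edge in $\mathbf F$, add a new node whose parents are the two ends of that edge. These nodes form $\mathbf C$.

List the neighbors of $S$ and the nodes of $\mathbf C$ as $P_1,\dots,P_p$. Add a chain of new nodes
$$X_0\to X_1\to\dots\to X_p\to X$$
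and the edges $P_j\to X_j$ for $1\le j\le p$. In the same way, attach the neighbors of $T$ and the nodes of $\mathbf C$ to a second chain ending in $Y$. Finally, add $X\to Y$. The result is acyclic and has the stated numbers of nodes and parents.

The only causal path from $X$ to $Y$ is the edge $X\to Y$, and $\mathit{Dpcp}(X,Y)=\{Y\}$. This edge is visible, since $X_p$ is not adjacent to $Y$. Let $\mathcal G'$ be $\mathcal G$ without this edge. By assumption 2, every node of $\mathcal G'$ other than $X,Y$ has a child. So every node is an ancestor of $X$ or $Y$. By (F1) and (F2), under either reading, the adjustment sets are exactly the separators of $X$ and $Y$ in $(\mathcal G')^a$.

In $(\mathcal G')^a$, every node of $\mathbf C$ is adjacent to both chains. Deleting $\mathbf C$ and contracting the chains to $S$ and $T$ gives $\mathcal H$, by assumption 1. Hence $\mathbf Z\cup\mathbf C$ separates $X$ and $Y$. Each of its members has a neighbor in the component of $X$ and a neighbor in the component of $Y$, so it is minimal. ∎

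### 5.2 Counting optional covariates

In terms of the number of optional nodes, all versions of the problem have exactly the same worst case. The upper bound in the next theorem is the reduction behind ListMinSep in [1].

**Theorem 2.** *Among instances with $r$ optional nodes, the maximum number of solutions is $\operatorname{sep}(r)$ for each of the following:*

- *$\mathbf I$-minimal $m$-separators in AGs,*
- *$\mathbf I$-minimal adjustment sets in DAGs,*
- *$\mathbf I$-minimal adjustment sets in MAGs.*

*In particular, all three maxima are at least $1.472^r$ for sufficiently large $r$.*

*Proof.* Consider an AG. By (F1), its $\mathbf I$-minimal $m$-separators are the $\mathbf I$-minimal separators in the fixed graph $(\mathcal G_{\mathit{Ant}(\mathbf X\cup\mathbf Y\cup\mathbf I)})^a$. In that graph, delete $\mathbf I$, merge $\mathbf X$ into one terminal and merge $\mathbf Y$ into another. Then remove the inner nodes outside $\mathbf R$ one at a time, making the neighbors of each a clique. This does not change which sets of optional nodes separate the terminals.

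If the terminals are now adjacent, there is no solution. Otherwise the solutions correspond to the 2-cuts of a graph with at most $r$ inner nodes. This proves the upper bound for AGs. By (F2), it also holds for adjustment sets.

The bound is attained by AGs because undirected graphs are ancestral. For DAGs and MAGs, let $\mathcal H$ attain $\operatorname{sep}(r)$. Join every isolated inner node to $S$, which destroys no 2-cut. Apply Lemma 5 with $\mathcal D$ edgeless and with $\mathbf F$ the set of all edges between inner nodes. Put $\mathbf I=\mathbf C$ and $\mathbf R=\mathbf V\cup\mathbf C$. The $\operatorname{sep}(r)$ resulting adjustment sets are minimal, and hence $\mathbf I$-minimal. The last claim follows from Theorem 1. ∎

### 5.3 Counting all nodes

The DAG in Theorem 2 spends additional nodes on every edge. To obtain a good bound in terms of all nodes, we let almost every block consist of a node and its two parents.

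**Theorem 3.** *For every sufficiently large $n$, there is a fully observed DAG on $n$ nodes, with at most two parents per node and an edge $X\to Y$, that has at least $1.453^n$ minimal adjustment sets relative to $(X,Y)$. The same holds when this graph is read as a MAG.*

*Proof.* Fix an integer $L\ge4$ and $\varepsilon>0$ such that $\eta=18/L+\varepsilon$ satisfies
$$0.374/(1+\eta)>\log1.453.\tag{3}$$
Let $\mathcal B_L$ be the $(3,3)$-frame with points $0,\dots,L-1$ and blocks $B_0,\dots,B_{L-1}$, where $B_i$ is adjacent to $i$, $i-1$ and $i-2$ modulo $L$.

Apply Proposition 1 in Case B. For every sufficiently large multiple $N$ of $N_0$, we get an $N$-lift with $n'=LN$ points and an extension $\mathcal H$ of its shadow. This extension has at least $e^{0.374n'}$ 2-cuts, and its terminals satisfy $\deg S+\deg T\le\varepsilon n'$.

Define $\mathcal D$ as follows. For each $2\le i\le L-1$ and each block in the fiber of $B_i$, direct edges from its points in fibers $i-2$ and $i-1$ to its point in fiber $i$. Edges increase the fiber index, so $\mathcal D$ is acyclic. A point in fiber $i$ is adjacent to exactly one block in the fiber of $B_i$. It therefore has at most two parents, and $\mathcal D^a$ is exactly the union of the triangles spanned by the blocks used.

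Let $\mathbf F$ consist of the edges of the remaining $2N$ triangles, which come from the fibers of $B_0$ and $B_1$. Then $|\mathbf F|\le6n'/L$. The childless nodes of $\mathcal D$ are the points in fiber $L-1$, and each of them is incident with $\mathbf F$.

Lemma 5 now gives a DAG with at most $(1+\eta)n'+4$ nodes and at least $e^{0.374n'}$ minimal adjustment sets. Given $n$, take the largest multiple $n'$ of $LN_0$ with $(1+\eta)n'+4\le n$, and pad with isolated nodes. Then $n'=n/(1+\eta)-O(1)$, and (3) completes the proof. ∎

**Corollary 2.** *Every algorithm for ListMinAdj needs total time $\Omega(1.453^n)$ in the worst case. This holds even on fully observed $n$-node DAGs with one exposure, one outcome, $\mathbf I=\emptyset$ and at most two parents per node.*

## 6 Extending the construction to three terminals

A *potential maximal clique* of an undirected graph is a maximal clique of one of its minimal triangulations. These sets are the candidate bags in many exact algorithms for treewidth and junction trees. By a theorem of Bouchitté and Todinca [12], a nonempty set $\mathbf K$ is a potential maximal clique of $\mathcal H$ if and only if

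1. no component of $\mathcal H-\mathbf K$ is adjacent to every node of $\mathbf K$, and
2. any two non-adjacent nodes of $\mathbf K$ are adjacent to a common component of $\mathcal H-\mathbf K$.

**Theorem 4.** *For every sufficiently large $n$, some graph on $n$ nodes has at least $1.555^n$ potential maximal cliques.*

*Proof.* Apply Proposition 1 in Case C to the frame $\mathcal B_4$ defined above. For every sufficiently large multiple $n'$ of $4N_0$, we get a graph with $n'$ inner nodes, terminals $T_1,T_2,T_3$, and at least $e^{0.4416n'}$ 3-cuts. Add nodes $Q_1,Q_2,Q_3$, where $Q_i$ is adjacent to exactly the two terminals other than $T_i$.

For a 3-cut $\mathbf Z$ of the original graph, put $\mathbf K=\mathbf Z\cup\{Q_1,Q_2,Q_3\}$. After $\mathbf K$ is removed, the component of $T_i$ is not adjacent to $Q_i$. A component without a terminal is adjacent to no $Q_i$. This gives condition 1.

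Every node of $\mathbf K$ is adjacent to at least two of the three terminal components, so any two nodes of $\mathbf K$ share one. This gives condition 2.

Different cuts give different sets $\mathbf K$. Since $\log1.555<0.4416$, padding with a bounded number of isolated nodes completes the proof. ∎

## 7 Discussion

The enumeration algorithms of [1] run in time $\operatorname{sep}(r)$ times a polynomial in the size of the graph, where $r$ is the number of optional covariates. Theorem 2 shows that the factor $\operatorname{sep}(r)$ cannot be avoided in AGs, DAGs or MAGs, and Theorem 1 shows that it grows at least like $1.472^r$. Theorem 3 shows that even fully observed DAGs with two parents per node exceed the best bound previously known for arbitrary undirected graphs.

The results have two limitations. First, the proofs establish existence. We do not exhibit a specific graph or say how large $n$ must be. Second, we do not determine the true growth rate, and we do not claim that the degrees or distributions in Table 2 are optimal.

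One open question is specific to causal graphs. Our bound for DAGs on $n$ nodes is smaller than our bound for undirected graphs, because a moral graph has only one family clique per node. We do not know whether the true growth rates differ. If they do, then acyclicity alone makes listing minimal adjustment sets exponentially cheaper, in the worst case, than listing minimal separators.
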